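# On the Noisy Gradient Descent that Does Not Generalize as SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise of SGD is widely believed to regularize through its covariance, whatever its distribution class. We show that this can fail in overparameterized models, and we identify what replaces the covariance. With $n$ random isotropic samples in dimension $d=n^\gamma$, $\gamma>1$, the relevant statistic of the sampling weights is their moment of order $2/\gamma$. For least squares, this moment gives the exact rate at which a typical run converges or diverges. For a diagonal linear network trained with a learning-rate back-off, it determines the limiting test error when $\gamma<2$. Both statements hold under a non-resonance condition. In this network, mini-batch noise is the unique best class among noises of the same variance. For $\gamma\ge2$ the gap can be total: SGD recovers the target to any prescribed accuracy, while Gaussian noise with exactly the SGD covariance does no better than predicting zero.

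## 1. Introduction

The advantage of SGD over gradient descent is usually attributed to its noise, which is usually studied by substituting a Gaussian with the same covariance. Wu et al. (2020) examined this substitution directly. They wrote the stochastic gradient as a randomly weighted sum of per-sample gradients and called the resulting algorithms *multiplicative SGD* (MSGD). From a least-squares bound and from experiments, they concluded that the distribution class of the weights has little effect on generalization once their covariance is fixed. Three lines of work bear on this conclusion.

**Two-moment theories.** Mean-square stability (Wu, Ma & E, 2018), the slow drift along minimizers (Li et al., 2022) and high-dimensional least-squares risk curves (Paquette et al., 2022) depend on the noise only through its covariance. For diagonal linear networks, the benefit of noise has been shown by comparing different covariances (HaoChen et al., 2021), through a Gaussian model (Pesme et al., 2021), and through linear stability (Wu & Su, 2023). Even et al. (2023) describe the limit of SGD itself by a quantity that depends on the trajectory.

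**Lyapunov exponents.** Chemnitz & Engel (2024) prove that the sign of a Lyapunov exponent decides which interpolating minima SGD can reach, but do not evaluate the exponent in high dimension. Fractional moments of multiplicative noise govern the heavy tails of SGD (Gürbüzbalaban et al., 2021). They also appear in physics treatments of globally coupled random growth (Bouchaud & Mézard, 2000; Takeuchi et al., 2011), from which we take intuition.

**Noise class.** The closest result is due to Fan & Wang (2026). For $d\asymp n$ and a bounded number of epochs, they derive different mean-field equations for SGD and for its Gaussian model. For least squares these give the same quadratic observables. For non-convex models, their simulations show different generalization, and the long-time behavior is left open.

This leaves the following question.

*Which property of the sampling noise determines the solution at the end of training?*

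**Contributions.**

1. For least squares with $d=n^\gamma$, we compute the growth rate of the residual of MSGD. It is given by the moment of order $2/\gamma$ of a scalar multiplier. The variance is the boundary case $\gamma\downarrow1$.
2. For a diagonal linear network, we show how the noise class sets the test error. Relative to SGD, Gaussian noise raises the level at which the target is thresholded by the factor $\gamma/(2-\gamma)$, up to a cap set by the initialization. For $\gamma\ge2$ it does not regularize at all.
3. In this network, every class other than that of mini-batch sampling has strictly larger test error than SGD whenever SGD's noise improves on the initialization.

## 2. The class of a sampling noise

Given losses $\ell_1,\dots,\ell_n$, MSGD draws i.i.d. sampling vectors $w_t\in\mathbb R^n$ and iterates

$$\theta_{t+1}=\theta_t-\eta_t\sum_{i=1}^n w_{t,i}\nabla\ell_i(\theta_t).$$

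We fix a batch size $b$ and let $n\to\infty$. The norm $\|\cdot\|$ is Euclidean, or the operator norm for matrices.

**Admissible noise.** A sampling vector $w$ is *admissible* if its coordinates are exchangeable and:

- **(A1)** $\mathbb Ew_1=1/n$ and $|\mathbb Ew_1w_2|+\mathbb Ew_1^2w_2^2\le C/n^2$;
- **(A2)** $\|w\|_\infty\le C$ and $\|w\|\le\log n$;
- **(A3)** the measures $nx^2\,\mathbb P(w_1\in dx)$ converge weakly to a measure $\mu$ of total mass $1/b$.

The mass condition matches the variance of SGD with batch size $b$. We call $\mu$ the *class* of the noise. The noise is *non-resonant* on a set $I$ if $|1-aw_i|\ge c>0$ surely, for all $a\in I$ and all large $n$.

We consider polynomially many steps, so our limits in probability survive a modification of $w$ on an event of superpolynomially small probability. With this convention, the noises of Wu et al. (2020) fall into two classes.

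- **Mini-batch class**, $\mu=b^{-1}\delta_{1/b}$. It contains SGD, with or without replacement, and Bernoulli weights. These are non-resonant on compact subsets of $(b,\infty)$.
- **Gaussian class**, $\mu=b^{-1}\delta_0$. It contains MSGD-Cov, whose weights are Gaussian with exactly the SGD covariance, and MSGD-Fisher. It also contains their sparse and large-batch variants on at least $\log^3n$ samples. These are non-resonant on every bounded set.

**Moment exponents.** For $0<p\le2$ and $a>0$, define

$$\Psi_p(a)=\lim_{n\to\infty}\frac np\log\mathbb E|1-aw_1|^p=-a+\int\frac{|1-ax|^p-1+pax}{p\,x^2}\,\mu(dx).\tag{1}$$

The integrand is extended continuously to $x=0$. For the two classes above,

$$\Psi_p^{\rm sgd}(a)=\frac bp\Big(\Big|1-\frac ab\Big|^p-1\Big),\qquad \Psi_p^{\rm gauss}(a)=-a+\frac{(p-1)a^2}{2b}.$$

Every class has the same second exponent, $\Psi_2(a)=-a+a^2/(2b)$.

**Proposition 1** (Mini-batch noise is extremal). *Let $1\le p<2$ and $a_c(p)=\sup\{a>0:\Psi_p(a)<0\}$. Then $\Psi_p$ is negative on $(0,a_c(p))$ and positive on $(a_c(p),\infty)$. Moreover $a_c(p)\ge2b$, with equality only for the mini-batch class. The Gaussian class has $a_c(p)=2b/(p-1)$.*

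All proofs are given in Appendix A.

## 3. Theoretical study

Fix $\gamma>1$ and let $d=\lfloor n^\gamma\rfloor$. The inputs $x_i$ are independent and uniform on $\{\pm1\}^d$, and they form the rows of $X$. The losses are $\ell_i=\frac12r_i^2$, where $r\in\mathbb R^n$ is the residual. An *epoch* is $n$ steps.

### 3.1 Least squares

For a linear model with learning rate $\eta=a/d$,

$$r_{t+1}=r_t-\frac ad XX^\top(w_t\odot r_t).$$

**Theorem 1** (The moment of order $2/\gamma$). *Let the noise be admissible and non-resonant at $a$. Let $r_0\neq0$, and let $T$ grow as a fixed positive power of $n$. Then, in probability,*

$$\frac1T\log\frac{\|r_{nT}\|}{\|r_0\|}\longrightarrow\Psi_{2/\gamma}(a),\qquad\text{whereas}\qquad\frac1{2T}\log\frac{\mathbb E_w\|r_{nT}\|^2}{\|r_0\|^2}\longrightarrow\Psi_2(a).$$

*The upper bound in the first limit does not need non-resonance.*

Thus the expected loss has the same rate for all classes, as the argument of Wu et al. (2020) suggests, but a typical run does not. The stability threshold of SGD is $a=2b$ for every $\gamma$. That of Gaussian MSGD is $2b\gamma/(2-\gamma)$ for $\gamma<2$. For $\gamma\ge2$, Gaussian MSGD converges for every fixed $a$.

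The order $2/\gamma$ has a simple origin. A unit residual leaks about $d^{-1/2}$ into each of the $n$ samples, and this leak has $\ell^p$ norm $n^{1/p}d^{-1/2}$. For $p>2/\gamma$ the leak is negligible, so the samples evolve separately. For $p<2/\gamma$ it keeps the $\ell^p$ mass spread over many samples, so a law of large numbers applies.

### 3.2 Generalization of a diagonal linear network

The labels are $X\beta^*$, where $\beta^*\ne0$ has a fixed finite list of nonzero entries. The model is $x\mapsto\langle\beta,x\rangle$ with

$$\beta=\tfrac12(u\odot u-v\odot v),\qquad u_0=v_0=\alpha\mathbf 1.$$

Its test error is $\|\beta-\beta^*\|^2$. Fix constants $\kappa,a_0>0$ and set

$$\eta=\frac{\kappa\log(d/n)}n,\qquad 2d\alpha^2\eta=a_0.$$

Here $a_0$ is the learning rate times the initial per-sample sharpness. To prevent blow-up when $a_0$ is large, every algorithm uses the same *back-off rule*:

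$$\eta_t=\chi_t\eta,\qquad \chi_t=\begin{cases}1,&\|r_t\|\le\rho:=n^{-6},\\ 1/n,&\text{otherwise.}\end{cases}$$

At any given parameter, SGD and MSGD-Cov therefore take steps with identical mean and covariance.

Let $\mathcal S_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$ act entrywise, and put

$$a_c=a_c\big(\max\{1,2/\gamma\}\big),\qquad \lambda=\frac{\min\{a_0,a_c\}}{2\kappa},\qquad \mathcal R(\lambda)=\sum_k\min\{|\beta_k^*|,\lambda\}^2.$$

**Theorem 2** (The class sets the test error). *Let the noise be admissible and let $n^{20}\le t\le n^{O(1)}$.*

*(i) With probability $1-o(1)$, we have $\|r_t\|\le C\rho$ and $\|\beta_t-\beta^*\|^2\ge\mathcal R(\lambda)-o(1)$.*

*(ii) Suppose that one of the following holds: $a_0\le a_c$; or $\gamma<2$ and the noise is non-resonant on $[a_c,a_0]$; or the algorithm is SGD. Then, in probability,*

$$\|\beta_t-\mathcal S_\lambda(\beta^*)\|\to0\qquad\text{and}\qquad\|\beta_t-\beta^*\|^2\to\mathcal R(\lambda).$$

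All classes fit the training data, but the level $\lambda$ depends on the class. Combining this with Proposition 1 gives the following.

**Corollary.** *Let $a_0>2b$ and $b/\kappa<\|\beta^*\|_\infty$.*

1. *SGD has limiting test error $\mathcal R(b/\kappa)$. Every admissible noise outside the mini-batch class is strictly worse.*
2. *For $\gamma<2$, MSGD-Cov has limiting test error $\mathcal R\big(\min\{\frac{a_0}{2\kappa},\frac{\gamma}{2-\gamma}\cdot\frac b\kappa\}\big)$.*
3. *For $\gamma\ge2$ and $a_0\ge2\kappa\|\beta^*\|_\infty$, the test error of MSGD-Cov tends to $\|\beta^*\|^2$. The limiting error of SGD is at most $\|\beta^*\|_0\,b^2/\kappa^2$, which is arbitrarily small for large $\kappa$.*

## 4. Discussion

**When the class is harmless.** The gap between classes closes as $\gamma\downarrow1$. The proof of Theorem 1 uses only two properties of the Gram matrix of per-sample gradients, (D1) and (D2) below. The first says that this matrix is nearly diagonal. Strongly correlated gradients may explain why Wu et al. (2020) saw no gap on image data, but we do not prove this.

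**Large batch training.** A large batch with compensating Gaussian noise belongs to the Gaussian class. In the setting of the Corollary it cannot match small batch SGD, even with matched variance.

**Limitations.** The inputs are isotropic and the exponents in the back-off rule are not optimized. For resonant noises we prove only one side of each theorem. For $\gamma\ge2$, Theorem 2 is exact for SGD and for the Gaussian class, but in general only one-sided for other classes.

## 5. Conclusion

In the models studied here, the covariance of the sampling noise does not determine its regularization. The deciding statistic is a fractional moment whose order is set by the degree of overparameterization. At a given variance, mini-batch sampling is the strongest regularizer.

## References

- Bouchaud, J.-P. and Mézard, M. Wealth condensation in a simple model of economy. *Physica A*, 2000.
- Chemnitz, D. and Engel, M. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.
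- Even, M., Pesme, S., Gunasekar, S. and Flammarion, N. (S)GD over diagonal linear networks: implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982, 2023.
- Fan, Z. and Wang, L. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.
- Freedman, D. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- Gürbüzbalaban, M., Şimşekli, U. and Zhu, L. The heavy-tail phenomenon in SGD. *ICML*, 2021.
- HaoChen, J. Z., Wei, C., Lee, J. D. and Ma, T. Shape matters: understanding the implicit bias of the noise covariance. *COLT*, 2021.
- Li, Z., Wang, T. and Arora, S. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- Paquette, C., Paquette, E., Adlam, B. and Pennington, J. Homogenization of SGD in high-dimensions. arXiv:2205.07069, 2022.
- Pesme, S., Pillaud-Vivien, L. and Flammarion, N. Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. *NeurIPS*, 2021.
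- Takeuchi, K. A., Chaté, H., Ginelli, F., Politi, A. and Torcini, A. Extensive and subextensive chaos in globally coupled dynamical systems. *Phys. Rev. Lett.*, 2011.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Woodworth, B. et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
- Wu, J., Hu, W., Xiong, H., Huan, J., Braverman, V. and Zhu, Z. On the noisy gradient descent that generalizes as SGD. *ICML*, 2020.
- Wu, L., Ma, C. and E, W. How SGD selects the global minima in over-parameterized learning. *NeurIPS*, 2018.
- Wu, L. and Su, W. J. The implicit regularization of dynamical stability in stochastic gradient descent. *ICML*, 2023.

## A. Missing proofs in main paper

**Conventions.** Put $\Lambda=\log^3n$. The symbol $\lesssim$ hides a fixed power of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We write "rms" for root mean square, and $\mathbb E_t$ for expectation given $X,w_0,\dots,w_{t-1}$. Estimates are uniform for $a$ in compact subsets of $(0,\infty)$.

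For $v\in\mathbb R^k$ and $0<p\le2$ we use $\|v\|\le\|v\|_p\le k^{1/p-1/2}\|v\|$. We also use Freedman's inequality: a martingale with increments bounded by $M$ and predictable variance at most $V$ ever exceeds $x$ with probability at most $\exp(-x^2/(2V+2Mx))$.

### A.1 Proof of Proposition 1

By concavity, $|1-ax|^p\le1+\frac p2((1-ax)^2-1)$, with equality only if $|1-ax|=1$. Hence the integrand in (1) is at most $a^2/2$, with equality only at $x=2/a$. At $x=0$ it equals $(p-1)a^2/2$, which is strictly smaller.

So $\Psi_p\le\Psi_2<0$ on $(0,2b)$, and $\Psi_p(2b)=0$ exactly for the mini-batch class. The sign pattern follows because $\Psi_p$ is convex in $a$ and vanishes at $0$. The Gaussian value is read off from $\Psi_p^{\rm gauss}$. ∎

### A.2 The design matrix

Let $Z=XX^\top/d-I$, and let $X_J$ denote the columns of $X$ in $J$.

**Lemma 1.** *Fix $p\in(0,2)$. With probability $1-o(1)$:*

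- **(D1)** $\|Z\|\le C\sqrt{n/d}$;
- **(D2)** $\|Zz\|_p+\|z\|_p\ge c\,n^{1/p}d^{-1/2}\|z\|$ *for all $z$;*
- **(D3)** $\|X_J^\top X_J/n-I\|\le C(\epsilon_J+\epsilon_J^2)$ *for all $J$, where $\epsilon_J^2=|J|\log n/n$.*

*Proof.* An $m\times k$ matrix $M$ of independent signs satisfies $\|M^\top M/m-I\|\le C(\delta+\delta^2)$, where $\delta=(\sqrt k+x)/\sqrt m$, with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.6.1). This gives (D1), and a union bound gives (D3).

For (D2), fix a unit vector $z$ supported on $k=\lfloor\epsilon n\rfloor$ coordinates, and condition on the corresponding rows. Under (D1), $\|X^\top z\|^2\ge d/2$. The other coordinates $(Zz)_i=\langle x_i,X^\top z\rangle/d$ are conditionally independent. By the Paley–Zygmund inequality, each has modulus at least $d^{-1/2}/2$ with probability at least $1/12$. So at least $n/20$ of them do, except with probability $e^{-cn}$.

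By (D1), moving $z$ by $\delta$ changes at most $C\delta^2n$ coordinates of $Zz$ by more than $d^{-1/2}/4$. Choose $\delta$ and then $\epsilon$ small, and take a union bound over supports and $\delta$-nets. This gives $\|Zz\|_p\ge cn^{1/p}d^{-1/2}\|z\|$ for all $k$-sparse $z$.

For general $z$, remove its $k$ largest coordinates. The remainder $z'$ satisfies $\|z'\|\le k^{1/2-1/p}\|z\|_p$. Hence $n^{1/p}d^{-1/2}\|z'\|+\|Zz'\|_p=o(\|z\|_p)$, and (D2) follows. ∎

From now on $X$ is fixed and has these properties.

### A.3 A linear recursion

Both theorems reduce to the recursion

$$r_{t+1}=r_t-\chi_t(A+P_t)(w_t\odot r_t),\qquad A=aI+N,\qquad N=aZ+S,\tag{2}$$

in one of two settings.

- **(L)** $S=P_t=0$ and $\chi_t=1$. Put $\nu=\sqrt{n/d}$.
- **(N)** $S$ is symmetric, $|S_{ij}|\le\Lambda/n$, and $A\succeq(a-o(1))I$. The gain $\chi_t\in[1/n,1]$ depends on $w_0,\dots,w_{t-1}$. The matrix $P_t$ may also depend on $w_t$, and $\|P_t\|\le n^{-3}$. Put $\nu=\sqrt{n/d}+\Lambda/\sqrt n$.

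In both settings $\|A\|\le2\Lambda$, and the columns of $N$ have norm at most $C\nu$. Since $\|Sv\|\le\Lambda n^{-1/2}\|v\|_1$, for $p\ge1$ we have

$$\|Sv\|\le\Lambda n^{1/2-1/p}\|v\|_p,\qquad\|Sv\|_p\le\Lambda\|v\|_p.\tag{3}$$

By (A2), $\|N(w\odot v)\|=o(\|v\|)$ surely. By (A1) and (A3), $\mathbb Eww^\top\preceq CI/n$. Therefore any matrix $M$ with largest column norm $|M|$ satisfies

$$\mathbb E\|M(w\odot v)\|^2\le C|M|^2\|v\|^2/n.\tag{4}$$

Define the decoupled process by $\tilde r_0=r_0$ and $\tilde r_{t+1}=(\mathbf 1-\chi_taw_t)\odot\tilde r_t$. Put $q_t=r_t-\tilde r_t$ and $K=n^{1/p-1/2}\nu$.

**Lemma 2** (Decoupling). *We have*

$$\begin{aligned}
\mathbb E_t\|r_{t+1}\|^2&\le(1+C\chi_t/n)\|r_t\|^2,\\
\mathbb E_t\|Nr_{t+1}\|^2&\le(1-a\chi_t/n)\|Nr_t\|^2+C\chi_t\Lambda^2\nu^2\|r_t\|^2/n,\\
\mathbb E_t\|q_{t+1}\|^2&\le(1+C\chi_t/n)\|q_t\|^2+C\chi_t(\|Nr_t\|^2+\nu^2\|r_t\|^2)/n.
\end{aligned}\tag{5}$$

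*Consequently, if $\chi_t\equiv1$ and $t\le sn$, then*

$$\mathbb E\|q_t\|^2\le Cse^{Cs}\big(\|Nr_0\|^2+\Lambda^2\nu^2\|r_0\|^2\big).\tag{6}$$

*Proof.* Expand the squares, using $\mathbb Ew=\mathbf 1/n$, (4) and $A\succeq(a-o(1))I$. For the second line, note that $N$ commutes with $A$ and that $|AN|\le C\Lambda\nu$. For the third, use

$$q_{t+1}=(\mathbf 1-\chi_taw_t)\odot q_t-\chi_t(N+P_t)(w_t\odot r_t).$$

The terms containing $P_t$ are absorbed, because $\nu^2\ge1/n$ in setting (N). Gronwall's inequality gives (6). ∎

**Lemma 3** (Upper bounds). *Let $2/\gamma<p\le2$.*

*(a) In setting (L), $\mathbb E\|r_n\|_p^p=(e^{p\Psi_p(a)}+o(1))\|r_0\|_p^p$, uniformly in $r_0$.*

*(b) In setting (N), if $p>1$ and $\Psi_p(a)\le-c$, then $\mathbb E\sum_{t\ge0}\chi_t\|r_t\|\le n^2\|r_0\|$.*

*Proof.* In both cases $\Lambda K\to0$.

(a) The formula holds for $\tilde r_n$ by (1). By (6), the rms of $\|q_n\|_p\le n^{1/p-1/2}\|q_n\|$ is at most $C\Lambda K\|r_0\|=o(\|r_0\|_p)$.

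(b) Let $\tau$ be the first time at which $\sum_{t<\tau}\chi_t\ge n$. Convexity gives $\mathbb E|1-\chi aw_1|^p\le1-c\chi/n$ for $\chi\in[0,1]$. Optional stopping in this inequality and in (5) yields

$$\begin{aligned}
\mathbb E\|\tilde r_\tau\|_p&\le(1-c)\|r_0\|_p,\\
\mathbb E\|q_\tau\|&\le C\|Nr_0\|+C\Lambda\nu\|r_0\|,\\
\mathbb E\|Nr_\tau\|&\le e^{-a/2}\|Nr_0\|+C\Lambda\nu\|r_0\|.
\end{aligned}$$

Set $V(r)=\|r\|_p+Mn^{1/p-1/2}\|Nr\|$ with $M$ a large constant. Then $\mathbb EV(r_\tau)\le(1-c)V(r_0)$. Also $\mathbb E\sum_{t<\tau}\chi_t\|r_t\|\le Cn\|r_0\|$ by (5). Sum over successive blocks, using $\|r\|\le V(r)\le C\Lambda\sqrt n\|r\|$. ∎

**Lemma 4** (Lower bound). *Let $\chi_t\equiv1$, let the noise be non-resonant at $a$, and let $0<p<2/\gamma$. In setting (N), assume also $p>1$. For fixed $\epsilon>0$ and $T$ a fixed positive power of $n$, w.o.p.*

$$\|r_{nT}\|\ge e^{(\Psi_p(a)-\epsilon)T}\|r_0\|.$$

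*Proof.* Here $\nu\asymp\sqrt{n/d}$ and $K\ge n^c$. Call $r$ *spread* if $\|r\|_p\ge\Lambda^{-2}K\|r\|$. If $r$ is not spread, then (3) gives $\|Sr\|\le\nu\|r\|$, and so $\|Nr\|\le C\nu\|r\|$.

**Step 1: single steps.** Let $L_t=\log(\|r_{t+1}\|/\|r_t\|)$. Non-resonance and $\|N(w\odot v)\|=o(\|v\|)$ give $|L_t|\le C$. Hence

$$L_t=\frac{\langle r_t,r_{t+1}-r_t\rangle}{\|r_t\|^2}+O\Big(\frac{\|r_{t+1}-r_t\|^2}{\|r_t\|^2}\Big).$$

By (4), $\mathbb E_tL_t^2\le C/n$ and $|\mathbb E_tL_t|\le C\Lambda/n$. When $r_t$ is not spread, $|\mathbb E_tL_t|\le C/n$.

**Step 2: the residual becomes spread.** Let $\|r_0\|=1$ with $r_0$ not spread, and let $\zeta$ be the first spread time. We show that $\mathbb P(\zeta\le n)\ge c$.

Take $t=\lfloor sn\rfloor$ for a small constant $s$, and put $z=\tilde r_t-r_0$. Summing the recursion for $q$ gives

$$q_t=\frac1aNz-f,\qquad f=\sum_{j<t}\big[A(w_j\odot q_j)+P_j(w_j\odot r_j)\big].\tag{7}$$

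For $j\le t$, the following bounds hold.

- By (5), $\|q_j\|\mathbf 1_{j<\zeta}$ has rms at most $C\sqrt s\,\nu$.
- By Minkowski's inequality in $L^{2/p}$, $\|\tilde r_j\|_p$ has rms at most $C\|r_0\|_p\le CK/\Lambda^2$.
- Since $\|Aq_j\|\le C\|q_j\|+\|Sr_j\|+\|S\tilde r_j\|$, (3) shows that $\|Aq_j\|\mathbf 1_{j<\zeta}$ has rms at most $C\nu$.

Stop the sum $f$ at $\zeta$, and split $A(w_j\odot q_j)$ into its conditional mean and a martingale difference. By these bounds and (4), both resulting sums have rms at most $Cs\nu$. The $P_j$ terms are negligible.

On $\{\zeta>t\}$, (7) reads $Zz=r_t-\tilde r_t-Sz/a+f$. So (D2) and (3) give

$$K\|z\|\le C\big(\|r_t\|_p+\|\tilde r_t\|_p+\Lambda\|z\|_p+n^{1/p-1/2}\|f\|\big).$$

It follows that $\mathbb E[\|z\|^2\mathbf 1_{\zeta>t}]\le Cs^2+o(1)$.

On the other hand, $z_i/r_{0,i}=\prod_{j<t}(1-aw_{j,i})-1$ has variance at least $cs$ and bounded fourth moment. Thus $\mathbb E\|z\|^2\ge cs$ and $\mathbb E\|z\|^4\le C$. For small $s$, the Cauchy–Schwarz inequality gives $\mathbb P(\zeta\le t)\ge c$.

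**Step 3: a spread residual grows at the annealed rate.** Put

$$T_0=\lceil\sqrt{\log n}\rceil,\qquad s=e^{-\sqrt{T_0}},\qquad t_1=\lfloor sn\rfloor,\qquad t_2=t_1+nT_0.$$

Then $s$ is smaller than every power of $1/\log n$, and $e^{CT_0}=n^{o(1)}$. We claim that if $r_0$ is spread, then with probability at least $1-Cs^{1/8}$,

$$\|r_{t_2}\|_p\ge e^{(\Psi_p(a)-o(1))T_0}\|r_0\|_p.\tag{8}$$

Normalize $\|r_0\|=1$. By (5) and linearity, removing the $P_t$ changes $r_{t_2}$ by $n^{-2+o(1)}$ in rms. So we may assume $P_t=0$.

*A level set.* By dyadic pigeonholing there are a level $\sigma\le1$ and a set $J$ of $k$ coordinates such that $\sigma\le|r_{0,i}|<2\sigma$ on $J$ and

$$k^{1/p}\sigma\gtrsim\|r_0\|_p\gtrsim K.$$

In particular $k\ge n^c$. Put $R=\sqrt k\,\sigma$. Since $n^{1/p-1/2}R\ge k^{1/p}\sigma$, we get $\nu\lesssim R$. By (3), we also get $\|Nr_0\|\lesssim R$. Hence (6) gives

$$\mathbb E\|(r_t-r_0)_J\|^2\lesssim sR^2\qquad(t\le t_1).\tag{9}$$

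*Two copies.* Draw one sequence of sampling vectors. At each time $t<t_1$, apply two independent uniform permutations of the coordinates in $J$, obtaining $w_t$ and $w_t'$. Leave later vectors unchanged. The resulting runs $r,r'$ each have the original law, and they are i.i.d. given the drawn sequence.

Let $\Delta=r-r'$ and $\delta_t=w_t-w_t'$. Then

$$\Delta_{t+1}=\Delta_t-A(w_t\odot\Delta_t)-A(\delta_t\odot r_t').$$

The vector $\delta_t$ is centered, is supported on $J$, and satisfies (4). Expanding squares as in Lemma 2 and using (9), we find for $t\le t_1$

$$\mathbb E\|\Delta_t\|^2\le CsR^2,\qquad\mathbb E\|N\Delta_t\|^2\lesssim\nu^2R^2.\tag{10}$$

With $\xi=\sum_{t<t_1}\delta_t$,

$$\Delta_{t_1}+a\,\xi\odot r_0=-N(\xi\odot r_0)-A\sum_{t<t_1}\delta_t\odot(r_t'-r_0)-A\sum_{t<t_1}w_t\odot\Delta_t.$$

By (4), (9) and (10), the right side has rms $\lesssim sR$. Its norm is therefore at most $s^{3/4}R$ with probability at least $1-s^{1/4}$.

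For distinct $i,j\in J$, exchangeability and (A1) give $\mathbb E\delta_i^2\asymp1/n$ and $\mathbb E\delta_i^2\delta_j^2\le C/(nk)$. Since the coordinates of $\delta$ sum to zero, $|\mathbb E\delta_i\delta_j|\le C/(nk)$. Hence

$$\mathbb E\xi_i^2\ge cs,\qquad\mathbb E\xi_i^4\le Cs,\qquad\operatorname{Var}\sum_{i\in J}\xi_i^2\le Ck.$$

With probability at least $1-Cs$ we have $\sum\xi_i^2\ge csk$ and $\sum\xi_i^4\le k$. These imply $\sum\min\{\xi_i^2,s^{-2}\}\ge csk/2$. Truncation is 1-Lipschitz, so $\sum_{i\in J}\min\{\Delta_{t_1,i}^2,(a\sigma/s)^2\}\ge csR^2$. Together with (10), this shows that with probability at least $1-Cs^{1/4}$,

$$\sum_{i\in J}|\Delta_{t_1,i}|^p\ge cs^3k\sigma^p,\qquad\|\Delta_{t_1}\|\le R,\qquad\|N\Delta_{t_1}\|\le\nu R/s.\tag{11}$$

*Evolution of the difference.* Condition on a value of $\Delta_{t_1}$ satisfying (11). After time $t_1$, the difference itself solves (2). Let $G_i=\prod_{t_1\le t<t_2}(1-aw_{t,i})$. By (6), with probability at least $1-n^{-c}$,

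$$\|(\Delta_{t_2}-G\odot\Delta_{t_1})_J\|_p\le n^{-c}k^{1/p}\sigma.$$

We have $\mathbb E|G_i|^p=e^{(p\Psi_p(a)+o(1))T_0}$ and $\mathbb E|G_i|^{2p}\le n^{o(1)}$. Moreover $|1-aw_i|^p=1-paw_i+O(w_i^2)$, and $\mathbb E|w_1|w_2^2\le Cn^{-3/2}$ by (A1) and Cauchy–Schwarz. So the one-step covariance between distinct coordinates is $O(n^{-3/2})$, which gives

$$|\operatorname{Cov}(|G_i|^p,|G_j|^p)|\le n^{-1/2+o(1)}\qquad(i\ne j).$$

By (11), each $|\Delta_{t_1,i}|^p\le k^{p/2}\sigma^p$ is at most an $n^{-c}$ fraction of the sum over $J$. Chebyshev's inequality now shows that $\sum_{i\in J}|G_i\Delta_{t_1,i}|^p$ is at least half its mean, with probability at least $1-n^{-c}$.

Since $\log(1/s)$ and $\log\log n$ are $o(T_0)$, we conclude that $\|\Delta_{t_2}\|_p\ge e^{(\Psi_p(a)-o(1))T_0}\|r_0\|_p$ with probability at least $1-Cs^{1/4}$. On this event at least one copy satisfies (8). Conditional independence and Jensen's inequality give

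$$\mathbb P(r\text{ fails (8)})^2\le\mathbb P(\text{both fail})\le Cs^{1/4}.$$

This proves the claim.

**Step 4: combining cycles.** Put $V(r)=\max\{\|r\|_p,\Lambda^{-2}K\|r\|\}$, so that $\|r\|\le V(r)\le n^{1/p}\|r\|$. A *cycle* starts at a spread time, runs for $t_2$ steps, and then waits until the residual is spread. By Step 2, the wait has exponential tails on the scale of one epoch.

Let $Y$ be the increment of $\log V$ over a cycle, minus $\Psi_p(a)-\epsilon/2$ times its duration in epochs.

- During the first part, $\log V$ gains at least $(\Psi_p(a)-o(1))T_0$, except with probability $Cs^{1/8}$. By Step 1 its increment has rms $\lesssim1$, so the exceptional event costs $o(1)$ in expectation.
- During the wait, $\log V$ gains at least $\sum L_t$. By Step 1 this has expectation at least $-C$.

Thus $Y$ has positive conditional mean. Freedman's inequality and the tail of the wait give $\mathbb P(|Y|>\Lambda^2x)\le Ce^{-cx}$ conditionally on the past. The same bound holds for fluctuations within a cycle and during the initial wait.

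Bernstein's inequality for martingales shows that, w.o.p., all partial sums of the $Y$ over at most $T$ cycles exceed $-\sqrt T\log^Cn$. The initial wait, the last incomplete cycle and the comparison of $V$ with $\|\cdot\|$ cost at most $\log^Cn$. The lemma follows. ∎

### A.4 Proof of Theorem 1

Least squares is setting (L). For $p>2/\gamma$, iterate Lemma 3(a) and apply Markov's inequality. This bounds the rate above by $\Psi_p(a)+o(1)$. For $p<2/\gamma$, Lemma 4 bounds it below by $\Psi_p(a)-o(1)$. Now let $p\to2/\gamma$, using the continuity of (1) in $p$. The mean-square limit is Lemma 3(a) with $p=2$. ∎

### A.5 Proof of Theorem 2

We use the hyperbolic coordinates of Woodworth et al. (2020), with a shrinking scale as in Even et al. (2023). With $g_t=X^\top(w_t\odot r_t)$, one step multiplies $u_k$ by $1-\eta_tg_{t,k}$ and $v_k$ by $1+\eta_tg_{t,k}$. Put

$$m_k=u_kv_k,\qquad\phi_k=\log(u_k/v_k),\qquad D_k=u_k^2+v_k^2.$$

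Then $\beta_k=m_k\sinh\phi_k$ and $D_k=2m_k\cosh\phi_k$. Expanding $\beta_{t+1}$ gives the exact recursion

$$r_{t+1}=r_t-\chi_t(A_t+P'_t)(w_t\odot r_t),\qquad A_t=\eta X\operatorname{diag}(D)X^\top,\tag{12}$$

where $P_t'=-\eta X\operatorname{diag}(\eta_t\beta\odot g_t)X^\top$. Since $|\beta_k|\le D_k$, we have $\|P'_t\|\le\|\eta_tg_t\|_\infty\|A_t\|$.

Define a clock and a common scale by

$$c_t=\mathbb E[w_1^2]\sum_{j<t}\eta_j^2\|r_j\|^2,\qquad a_t=a_0e^{-c_t},\qquad \bar m=\alpha^2e^{-c_t}=\frac{a_t}{2\eta d}.$$

We work up to the first time at which $a_t<\frac12\min\{a_0,a_c\}$ or $\|r_t\|>3\|r_0\|$. Steps 2 and 3 show that, with probability $1-o(1)$, this time is not reached within the horizon. Before it,

$$c_t\le C,\qquad\bar md\asymp n/\log n,\qquad\|X\beta\|\le C\sqrt n,\qquad\|\eta_tg_t\|_\infty\le\eta_t\|r_t\|\log n\lesssim n^{-3/2}.$$

**Step 1: the form of the kernel.** Let $X_k$ be the $k$th column of $X$. By (A1),

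$$\big|\mathbb E_tg_{t,k}^2-\mathbb E[w_1^2]\|r_t\|^2\big|\le C\big(\|r_t\|^2+\langle X_k,r_t\rangle^2\big)/n^2.$$

The right side is $O(\|r_t\|^2/n)$ for each $k$. By (D1), its average over $k$ is $O(\|r_t\|^2/n^2)$.

The terms $\eta_j^2g_{j,k}^2$ are $\lesssim n^{-3}$, and their conditional means have bounded sum. By Freedman's inequality, w.o.p. their partial sums are within $n^{-5/4}$ of the sums of conditional means, for all $k$.

Each step multiplies $m_k$ by $1-\eta_t^2g_{t,k}^2$ and subtracts $2\operatorname{artanh}(\eta_tg_{t,k})$ from $\phi_k$. Therefore, for some $\omega\in\mathbb R^n$,

$$m_k\asymp\bar m,\qquad\sum_k|m_k-\bar m|\le C\bar md/n,\qquad\|\phi-X^\top\omega\|_\infty\le1/n.\tag{13}$$

Let $H=\langle\phi,\beta\rangle$. Then $H\ge c\bar m\|\phi\|^2$ and $\|\beta\|_1\le H+C\bar md$. By (D1) and (13), $\|\omega\|\le C\sqrt{H/(\bar md)}+2/n$. Also $H\le\|\omega\|\|X\beta\|+\|\beta\|_1/n$. Solving these inequalities gives

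$$H\le C\log n,\qquad\|\omega\|\le C\log n/\sqrt n.\tag{14}$$

Since $2(\cosh x-1)\le x\sinh x$, (13) and (14) give $\sum_k|D_k-2\bar m|\le C\log n$. Hence $A_t=a_t(I+Z)+S$ with $|S_{ij}|\le\Lambda/n$.

By (13), all but $O(d/\sqrt n)$ indices satisfy $|m_k/\bar m-1|\le n^{-1/2}$. By (D3), any set $J$ of $o(d/\log n)$ columns has $\|X_J\|^2=o(d)$. So for every such $J$, in operator norm,

$$\sum_{k\notin J}m_kX_kX_k^\top=\bar md\,(I+o(1)).\tag{15}$$

As $D_k\ge2m_k$, we get $A_t\succeq(a_t-o(1))I$. Thus $A_t$ has the form required in setting (N).

**Step 2: the back-off.** At a step with $\chi_t=1/n$, (4) and (12) show that $L_t=\log(\|r_{t+1}\|/\|r_t\|)$ satisfies

$$|L_t|\le C/n,\qquad\mathbb E_tL_t\le-c/n^2,\qquad\mathbb E_tL_t^2\le C/n^3.$$

By Freedman's inequality, w.o.p. every stretch of $j$ consecutive back-off steps changes $\log\|r\|$ by at most $o(1)-cj/n^2$. A full step multiplies $\|r\|$ by at most $C$.

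Consequently $\|r_t\|\le2\|r_0\|$ throughout. The norm reaches $\rho$ at a time $t_0\le n^3$ and stays below $C\rho$ afterwards. Moreover $c_{t_0}\lesssim1/n$, so $a_{t_0}=a_0-o(1)$.

Each step changes $D_k$ by a relative amount at most $3\eta\chi_t\|r_t\|\log n$. Hence, for $t\ge s\ge t_0$,

$$\|A_t+P'_t-A_s\|\le\sum_{j=s}^t\chi_j\|r_j\|,\tag{16}$$

provided the right side is at most $1$.

**Step 3: the scale stops falling at $a_c$.** Fix a small $\epsilon>0$. Let $s\ge t_0$ be the first time with $a_s\le a_c-\epsilon$, if there is one. By Proposition 1 and continuity, a fixed $p>\max\{1,2/\gamma\}$ gives $\Psi_p(a_s)\le-c$.

Apply Lemma 3(b) with $A=A_s$. Take $P_t=A_t+P_t'-A_s$ while the sum in (16) is at most $n^{-3}$, and $P_t=0$ afterwards. The expected total sum is at most $Cn^2\rho=Cn^{-4}$. So with probability $1-O(1/n)$ it never exceeds $n^{-3}$, and the auxiliary recursion agrees with (12). The clock then advances by only $o(1)$. Throughout the horizon,

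$$a_t\ge\min\{a_0,a_c\}-2\epsilon.\tag{17}$$

**Step 4: the scale falls to $a_c$.** Assume $a_c<a_0$ and that a hypothesis of (ii) holds. Consider a maximal run of full steps starting at a time $s\ge t_0$ with $a_s\ge a_c+\epsilon$. It follows a back-off step, so $\|r_s\|\ge\rho/2$. By (16), its first $n^2$ steps are in setting (N) with $A=A_s$. We claim that w.o.p. it lasts fewer than $n^2$ steps. To test this, continue the recursion with $\chi_t=1$ and $P_t=0$ after the run ends.

Suppose first that $\gamma<2$ and the noise is non-resonant. Choose $p\in(1,2/\gamma)$ with $\Psi_p\ge c$ on $[a_c+\epsilon,a_0]$. Lemma 4 with $T=n$ gives $\|r_{s+n^2}\|\ge e^{cn}\|r_s\|>\rho$, which proves the claim.

For SGD and any $\gamma$, we have $a_c=2b$ and $w_i^2\ge w_i/b$. Put $Q_t=r_t^\top A^{-1}r_t$. Expanding, and using $A\succeq(a_s-o(1))I$ with $a_s\ge2b+\epsilon$, gives

$$\frac{Q_{t+1}}{Q_t}\ge1+c\sum_i\frac{w_{t,i}\,r_{t,i}^2}{\|r_t\|^2}-n^{-2}.$$

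The sum lies in $[0,1]$ and has conditional mean $1/n$. So w.o.p. $Q$ grows by a factor $e^{cn}$ in $n^2$ steps, and the claim follows again.

While $a_t\ge a_c+\epsilon$, every $n^2$ consecutive steps therefore contain one with $\|r\|>\rho$. Such a step advances the clock by at least $n^{-17}$. Hence $a_t\le a_c+\epsilon$ for $t\ge n^{20}$. Together with (17) and $a_t\le a_0$, this shows that under (ii), $a_t\to\min\{a_0,a_c\}$ in probability.

**Step 5: the predictor.** Let $t\ge t_0$ and $\lambda_t=a_t/(2\kappa)$. Define

$$J=\operatorname{supp}\beta^*\cup\{k:|(X^\top\omega)_k|\ge n^{-1/4}\}.$$

By (D3) and (14), any $n/\log n$ coordinates of $X^\top\omega$ have squared norm $O(\log^2n)$. Hence $|J|\lesssim\sqrt n$, and $X_J^\top X_J/n=I+o(1)$.

Outside $J$ we have $\beta_k=(1+o(1))m_k\phi_k$ uniformly. So (13)–(15) give $X_{J^c}\beta_{J^c}=\bar md\,\omega+o(\sqrt n)$, and

$$\|\beta_{J^c}\|\le C\sqrt{\bar mH}=o(1).$$

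Since $\|X(\beta-\beta^*)\|\le C\rho$, it follows that $X_J(\beta^*-\beta)_J=\bar md\,\omega+o(\sqrt n)$. The right side has norm $O(\sqrt n)$. Multiplying by $X_J^\top/n$ and using (13), we obtain

$$\sum_{k\in J}\big(\beta_k^*-F_k(\beta_k)\big)^2=o(1),\qquad F_k(x)=x+\frac{\lambda_t}{\log(d/n)}\operatorname{arsinh}\frac x{m_k}.$$

Each $F_k^{-1}$ is 1-Lipschitz and fixes $0$. Moreover $\log(1/m_k)=(1+o(1))\log(d/n)$, so $F_k(x)=x+\lambda_t\operatorname{sign}x+o(1)$ for fixed $x\ne0$. Hence $F_k^{-1}(\beta_k^*)=\mathcal S_{\lambda_t}(\beta_k^*)+o(1)$ on the finite support of $\beta^*$. Therefore

$$\|\beta_t-\mathcal S_{\lambda_t}(\beta^*)\|=o(1),\qquad\|\beta_t-\beta^*\|^2=\mathcal R(\lambda_t)+o(1).$$

Part (i) follows from Step 2, (17) and the monotonicity of $\mathcal R$. Part (ii) follows because then $\lambda_t\to\lambda$ in probability. ∎
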